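# Counting switches under risk aversion: Linear and exponential regimes of optimal bandit policies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiarmed bandit problem; Switching penalties; Risk-averse decision-making; Dynamic coherent risk measures

## Abstract

This paper asks how many times an optimal policy changes arms in a discounted multiarmed bandit (MAB) with switching costs. There are $K$ finite-state arms, one-period costs lie in $[-1,0]$, and risk is evaluated by nesting a law-invariant coherent risk measure. We show that every optimal policy stops switching almost surely. How much it switches beforehand depends on the discount factor $\beta$ and on two norms $L_1\ge L_2\ge1$ of the risk measure. If $\beta L_1\le1$, which covers all risk-neutral problems, the expected undiscounted total switching cost is at most $(K-1)/(1-\beta)$. If $\beta L_2>1$, then for every small switching cost $s$ there is a two-armed instance on which every optimal policy makes $e^{\Omega(1/s)}$ switches with probability at least one half. This order is the largest possible when $L_1$ is finite. Every risk measure in the class, except the expectation, has such an exponential regime for $\beta$ near one. The growth rate for $1/L_1<\beta\le1/L_2$ is left open.

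## 1. Introduction

In the MAB problem, a decision-maker advances one of several Markov chains in each period while the others remain frozen. Gittins (1979) showed that an index rule maximizes the expected discounted reward. Index rules can lose their optimality when changing arms is costly, and also when the decision-maker is risk-averse. Malekipirbazari (2025) combined these two features and proposed a heuristic, the risk-averse switching index (RASI) policy.

We ask a basic question about the optimal policy of that model: how often does it switch? The objective function gives no direct answer. Switching in every period has a finite discounted cost, so discounting alone does not prevent a policy from switching forever.

We prove that optimal policies do settle. A risk-neutral decision-maker also spends a bounded expected amount on switching, however small the price of a switch. One might expect a risk-averse decision-maker to be at least as reluctant to pay a sure cost for an uncertain gain. Instead, in the worst case over instances, a sufficiently patient one makes exponentially many switches, and the total spent diverges as the price falls.

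### 1.1. Motivating examples

*Production changeovers.* A plant may schedule products by a discounted criterion. Tool wear and scrap, however, accumulate with the actual number of changeovers.

*Portfolio turnover.* An investor may choose positions by a risk-adjusted criterion. The fees eventually paid are determined by the true probabilities and are not discounted on the account statement.

### 1.2. Related work

#### 1.2.1. MAB problem with switching penalties

Banks and Sundaram (1994) proved that no index rule is optimal under switching costs. Asawa and Teneketzis (1996) introduced a switching index, and Niño-Mora (2008) gave a faster algorithm for it. Index rules have a monotonicity that limits their switching. It underlies the prevailing charges of Weber (1992), and Li and Liu (2021) use it in the presence of switching costs. These arguments concern index rules rather than optimal policies.

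The closest settling results we know are those of Rothschild (1974) and Brezzi and Lai (2000). They show that optimal play eventually uses a single arm in certain Bayesian bandits without switching costs or risk aversion. Switches are also counted in the regret literature (Agrawal et al., 1988; Dekel et al., 2014), where their undiscounted cost is part of the objective. We know of no earlier bound like Theorem 2 for optimal discounted policies, even under risk neutrality.

#### 1.2.2. Risk-averse MAB problem

Malekipirbazari and Çavuş (2021, 2024) developed index heuristics within the dynamic risk framework of Ruszczyński (2010). In the closely related robust bandit, Caro and Das Gupta (2022) showed that the adversary couples the arms, so that the robust Gittins index is not optimal; see also Kim and Lim (2016). Cohen and Treetanthiploet (2022) and Chen and Urgun (2026) recover index theorems under other criteria.

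Our lower bound starts from this known coupling. We show that the reversals of priority it causes can be chained into a cycle, and that under the true probabilities the cycle can sustain itself for exponentially many switches.

### 1.3. Our contributions

All results concern the finite-state model of Section 2, with costs in $[-1,0]$.

1. **Settling and a linear bound.** Every optimal policy switches finitely often almost surely (Theorem 1). If $\beta L_1\le1$, its expected total switching cost is at most the normalized stand-alone value of the initially idle arms (Theorem 2). This inequality is tight, and it fails on some instance whenever $\beta L_1>1$ (Proposition 2).
2. **An exponential regime.** If $\beta L_2>1$, suitable two-armed instances force $e^{\Omega(1/s)}$ switches (Theorem 4). If $L_1<\infty$, the expected number is at most $e^{O(1/s)}$ for fixed $K$ (Theorems 2 and 3).
3. **Two separations.** The expectation is the only risk measure in our class with $O(1/s)$ expected switches at every discount factor (Corollary 1). The RASI policy makes $O(1/s)$ switches on every path (Proposition 1), so it can switch exponentially less than the policy it approximates.

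### 1.4. Outline of paper

Section 2 states the model. Section 3 proves the upper bounds, and Section 4 constructs the lower bounds. Section 5 evaluates the thresholds for standard risk measures. Section 6 concludes.

## 2. Problem formulation

### 2.1. Problem description

We use the model of Malekipirbazari (2025), with the costs normalized.

(i) Arm $i\in\{1,\dots,K\}$, where $K\ge2$, is a Markov chain on a finite set $\mathcal X^i$. Exactly one arm is played in each period, and only that arm moves.

(ii) A transition of arm $i$ from $x$ to $y$ costs $c^i(x,y)\in[-1,0]$.

(iii) Playing arm $j$ after a different arm costs an additional $s^j>0$.

(iv) The system state is $(x,i)$, where $x=(x^1,\dots,x^K)$ and $i$ is the arm played last. The other arms are *idle*.

(v) The initial state is $(x_1,i_0)$, and the discount factor is $\beta\in(0,1)$.

### 2.2. Preliminaries on dynamic coherent risk measures

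The same one-step risk measure $\rho$ is applied conditionally in every period. It is defined on all finitely valued random variables and satisfies:

- (A1) $\rho(Z+Z')\le\rho(Z)+\rho(Z')$;
- (A2) $\rho(Z)\le\rho(Z')$ if $Z\le Z'$;
- (A3) $\rho(Z+b)=\rho(Z)+b$ for $b\in\mathbb R$;
- (A4) $\rho(bZ)=b\rho(Z)$ for $b\ge0$;
- (A5) $\rho(Z)$ depends only on the law of $Z$, and $\rho(Z)\ge\mathbb E[Z]$.

For every finite probability space $\Omega$ with positive probabilities, there is a compact convex set $\mathcal A(\Omega)$ of probability densities such that

$$\rho(Z)=\max_{\xi\in\mathcal A(\Omega)}\mathbb E[\xi Z]\tag{1}$$

for all $Z$ on $\Omega$ (Artzner et al., 1999).

**Definition 1.** For $q\in\{1,2\}$, let $L_q=\sup\{\rho(Z):Z\ge0,\ \mathbb E[Z^q]=1\}$.

In terms of the densities in (1), taken over all $\Omega$,

$$L_1=\sup\|\xi\|_\infty=\sup_{\mathbb P(A)>0}\frac{\rho(\mathbb 1_A)}{\mathbb P(A)},\qquad L_2=\sup\|\xi\|_2.\tag{2}$$

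Hölder's inequality gives one direction. For the other, test (1) with the indicator of an outcome, or with $Z=\xi$. Hence $1\le L_2\le L_1\le\infty$, and $L_2=1$ exactly when $\rho=\mathbb E$.

### 2.3. Optimal policies and their switching bill

When arm $j$ is played at $x$, write $Y$ for its next state and $x'$ for the next state vector. The optimal nested cost is the unique solution of

$$R(x,i)=\min_j\Big\{s^j\mathbb 1_{j\ne i}+\rho\big(c^j(x^j,Y)+\beta R(x',j)\big)\Big\}\tag{3}$$

(Ruszczyński, 2010). An *optimal policy* is a stationary rule that selects a minimizer of (3) in every state.

Let $i_t$ be the arm played in period $t$. The *number of switches* and the *switching bill* are

$$N=\sum_{t\ge1}\mathbb 1_{i_t\ne i_{t-1}},\qquad B=\sum_{t\ge1}s^{i_t}\mathbb 1_{i_t\ne i_{t-1}}.$$

Neither is discounted. Their distributions are always taken under the true transition probabilities.

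## 3. The dynamics of switching under optimal policies

We first rewrite (3) as a problem of paying for idle arms. This adapts the equivalence between bandit and tax problems of Varaiya et al. (1985).

### 3.1. Idle value and option value

The *stand-alone value* $u^i$ is the risk-adjusted reward from playing arm $i$ forever. It is the unique solution of

$$u^i(x)=-\rho\big(c^i(x,Y)-\beta u^i(Y)\big).$$

Define the *level* $v^i(x)=u^i(x)-\min_{j,y}u^j(y)$, and set

$$W(x,i)=\sum_{j\ne i}v^j(x^j),\qquad G(x,i)=-R(x,i)-u^i(x^i),\qquad D=W-G.$$

Thus $W$ is the value left idle, and $G$ is the value of being allowed to switch. Since costs lie in $[-1,0]$,

$$0\le W\le\overline W:=\frac{K-1}{1-\beta}.$$

Idle arms do not move, so $W(x',j)=W(x,j)$ when arm $j$ is played.

For a state $y$ of arm $j$, put $h=c^j(y,Y)-\beta u^j(Y)$ and

$$\mathcal T_y[Z]=\rho(h)-\rho(h-Z).$$

This operator is monotone and satisfies $\mathcal T_y[0]=0$ and $\mathcal T_y[Z+b]=\mathcal T_y[Z]+b$. By (A1), $\mathcal T_y[Z]\le\rho(Z)$.

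**Lemma 1.** *For arbitrary real transition costs, the optimal actions are the maximizers in*

$$G(x,i)=\max_j\Big\{W(x,i)-W(x,j)-s^j\mathbb 1_{j\ne i}+\mathcal T_{x^j}[\beta G(x',j)]\Big\}.\tag{4}$$

*Moreover, $0\le G\le W$, and every optimal action $j$ satisfies*

$$D(x,i)\ge s^j\mathbb 1_{j\ne i}+W(x,j)-\beta\rho\big(G(x',j)\big).\tag{5}$$

**Proof.** Since $R(x',j)=-u^j(Y)-G(x',j)$, the risk term in (3) equals $-u^j(x^j)-\mathcal T_{x^j}[\beta G(x',j)]$. Also $u^j(x^j)-u^i(x^i)=W(x,i)-W(x,j)$. This proves (4), and $\mathcal T\le\rho$ gives (5).

Taking $j=i$ in (4) yields $\min G\ge\beta\min G$, so $G\ge0$. Bounding $\rho$ in (5) by the maximum over possible successors gives

$$D(x,i)\ge s^j\mathbb 1_{j\ne i}+(1-\beta)W(x,j)+\beta\min_{x'}D(x',j).\tag{6}$$

Hence $\min D\ge\beta\min D$, so $D\ge0$. □

### 3.2. Settling on one arm

**Theorem 1.** *Under every optimal policy, $N<\infty$ almost surely.*

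**Proof.** The system is a finite Markov chain, so it almost surely enters a closed communicating class $\mathcal C$. Suppose that the policy switches somewhere in $\mathcal C$, and let $w=\min_{\mathcal C}W$. By (6), $\min_{\mathcal C}D\ge(1-\beta)w+\beta\min_{\mathcal C}D$. Thus $D\ge w$ on $\mathcal C$.

Start at a state of $\mathcal C$ with $W=w$ and follow a possible path until a switch is first prescribed. Along this path $W$ is constant. At its last state, $G\ge0$ gives $D\le w$, whereas (6) gives $D\ge s^j+w$. This is a contradiction. □

### 3.3. Bounds on the amount of switching

Write $W_t,G_t,D_t$ for the values at $(x_t,i_{t-1})$. Let $\mathbb E_t$ and $\rho_t$ be conditional on the history up to that state. Note that $W_{t+1}$ is already known in period $t$.

**Theorem 2.** *If $\beta L_1\le1$, every optimal policy satisfies*

$$\mathbb E[B]\le W(x_1,i_0)\le\frac{K-1}{1-\beta}.$$

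**Proof.** Since $G\ge0$, we have $\beta\rho_t(G_{t+1})\le\beta L_1\mathbb E_t[G_{t+1}]\le\mathbb E_t[G_{t+1}]$. Inequality (5) therefore gives

$$s^{i_t}\mathbb 1_{i_t\ne i_{t-1}}\le D_t-\mathbb E_t[D_{t+1}].$$

Take expectations, sum over $t$, and use $0\le D\le W$. □

For $\rho=\mathbb E$ we have $L_1=1$, so the theorem applies at every discount factor. When $\beta L_1>1$, the process $D_t$ can drift upward, and we use an exponential potential instead.

**Theorem 3.** *Suppose $1<L_1<\infty$. Let $s=\min_js^j$ and $\Lambda=L_1^{\beta/(1-\beta)}$. Every optimal policy satisfies*

$$\mathbb E[N]\le\frac{\Lambda^{2\overline W/s}}{\Lambda-1}.$$

**Proof.** Set $\theta=(2\ln\Lambda)/s$, $\chi(g)=(e^{\theta g}/\Lambda-1)_+$ and $\psi=1+\chi$. The function $\chi$ is convex and nondecreasing, and for $g\ge0$,

$$e^{\theta g}/\Lambda\le\psi(g)\le e^{\theta g}.\tag{7}$$

If $\chi(g)>0$, then $e^{\theta g}>\Lambda$, and so $e^{\theta g/\beta}>L_1e^{\theta g}$. It follows that $\chi(g/\beta)\ge L_1\chi(g)$ for all $g\ge0$.

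Let $g_t=\beta\rho_t(G_{t+1})$. By (1) and (2), $g_t/\beta=\mathbb E_t[\xi G_{t+1}]$ for some density $\xi\le L_1$. Jensen's inequality gives

$$L_1\chi(g_t)\le\chi(g_t/\beta)\le\mathbb E_t[\xi\,\chi(G_{t+1})]\le L_1\mathbb E_t[\chi(G_{t+1})].$$

Consequently $M_t=e^{-\theta W_t}\psi(G_t)$ satisfies

$$\mathbb E_t[M_{t+1}]\ge e^{-\theta W_{t+1}}\psi(g_t).$$

By (7) and Lemma 1, $e^{-\theta\overline W}\le M_t\le1$.

If there is no switch in period $t$, then $W_{t+1}=W_t$, and (5) gives $g_t\ge G_t$. Hence $\mathbb E_t[M_{t+1}]\ge M_t$. If there is a switch, (5) gives $g_t-W_{t+1}\ge G_t-W_t+s$. Using (7) and $e^{\theta s}=\Lambda^2$, we obtain

$$\mathbb E_t[M_{t+1}]\ge\Lambda e^{\theta(G_t-W_t)}\ge\Lambda M_t.$$

In both cases $\mathbb E_t[M_{t+1}]-M_t\ge(\Lambda-1)e^{-\theta\overline W}\mathbb 1_{i_t\ne i_{t-1}}$. Taking expectations and summing proves the claim. □

### 3.4. The RASI policy and switching delays

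Fix a state $x$ of arm $j$ and a stopping time $\tau$ that allows at least one play. Let $\varrho_\tau(c^j)$ be the nested discounted risk of the costs collected before stopping. Let $\varrho_\tau(-1)$ be the same quantity with every cost replaced by $-1$. The indices of Malekipirbazari (2025, Definition 1) are

$$\mu^j(x,1)=\sup_\tau\frac{\varrho_\tau(c^j)}{\varrho_\tau(-1)},\qquad\mu^j(x,0)=\sup_\tau\frac{s^j+\varrho_\tau(c^j)}{\varrho_\tau(-1)}.$$

The RASI policy plays an arm of highest index, using $\mu(\cdot,1)$ for the arm played last and $\mu(\cdot,0)$ for the others. The usual monotonicity argument for index rules bounds its bill.

**Proposition 1.** *For every $\rho$ and $\beta$, the RASI policy satisfies $B\le(K-1)/(1-\beta)$ on every path.*

**Proof.** We have $\varrho_\tau(-1)\le\varrho_\tau(c^j)\le0$ and $-1/(1-\beta)\le\varrho_\tau(-1)\le-1$. Hence $\mu^j(x,1)\in[0,1]$ and $\mu^j(x,0)\le\mu^j(x,1)-(1-\beta)s^j$. A switch from $i$ to $j$ therefore requires

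$$\mu^i(x^i,1)\le\mu^j(x^j,1)-(1-\beta)s^j.$$

The sum of $\mu(\cdot,1)$ over the idle arms lies in $[0,K-1]$. It falls by at least $(1-\beta)s^j$ at such a switch and is otherwise constant. □

Theorems 1–3 also extend to switching delays. Suppose that a switch to $j$ costs nothing but multiplies the risk term in (3) by a known factor $\beta_j\in(0,\beta]$. Suppose also that all transition costs lie in $[-1,-c_0]$, with $c_0>0$. The risk term is then at most $-c_0/(1-\beta)$, so the delay acts as a state-dependent switching cost of at least $c_0$. The proofs of Lemma 1 and Theorems 1–3 allow such dependence. Thus Theorems 1 and 3 hold with $s=c_0$, and $\mathbb E[N]\le\overline W/c_0$ when $\beta L_1\le1$.

## 4. Exponential switching with two arms

**Theorem 4.** *Suppose $\beta L_2>1$. There is $c_1=c_1(\rho,\beta)>0$ with the following property. For every sufficiently small $s>0$, some two-armed instance with costs in $[-1,0]$, switching costs $s^1=s^2=s$ and $O(s^{-1}\ln s^{-1})$ states per arm satisfies*

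$$\mathbb P\big(N\ge e^{c_1/s}\big)\ge\tfrac12$$

*under every optimal policy.*

The proof uses a rare event with true probability $p$ and discounted risk weight $\eta$. When both arms are exposed to such an event, their order of priority can reverse by a margin of order $\eta^2$. The margin lets the policy alternate between the arms while both levels rise at a rate of order $\eta^2$. The rare events lower the levels at a rate of order $p$. If $p$ is much smaller than $\eta^2$, the rise prevails.

### 4.1. Lotteries

A *lottery* consists of $T\ge1$ independent draws from a finite probability space $\Omega$, together with an event $A\subseteq\Omega^T$. On complete sequences $\omega$, set $\varphi(\omega)=\varphi_-(\omega)=\mathbb 1_A(\omega)$. On shorter sequences, define

$$\varphi(\omega)=\beta\rho\big(\varphi(\omega,\cdot)\big),\qquad\varphi_-(\omega)=-\beta\rho\big(-\varphi_-(\omega,\cdot)\big).$$

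Let $p=\mathbb P(A)$, $\eta=\varphi(\emptyset)$ and $\zeta=\varphi_-(\emptyset)$. By (A2) and (A5),

$$0\le\zeta\le\beta^Tp\le\eta\le\beta^T.$$

**Lemma 2.** *If $\beta L_2>1$, there is a lottery with $\eta\le1/2$ and $0<p\le\eta^2/400$.*

**Proof.** By (2), choose $\Omega$ and $\xi\in\mathcal A(\Omega)$ with $\beta^2\mathbb E[\xi^2]>1$. Let $\Xi=\prod_{t=1}^T\xi(\omega_t)$. Backward induction using (1) gives $\eta\ge\beta^T\mathbb E[\Xi\mathbb 1_A]$ for every $A$.

As in the method of types, partition $\Omega^T$ according to how often each outcome occurs. There are at most $(T+1)^{|\Omega|}$ classes. Since $\Xi$ is constant on each class $A$,

$$\mathbb E[\Xi\mathbb 1_A]^2/\mathbb P(A)=\mathbb E[\Xi^2\mathbb 1_A].$$

These quantities sum to $\mathbb E[\xi^2]^T$. Some class therefore has

$$\frac{\eta^2}{p}\ge\frac{(\beta^2\mathbb E[\xi^2])^T}{(T+1)^{|\Omega|}}.$$

For large $T$, the right side exceeds $400$ and $\beta^T\le1/2$. □

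### 4.2. Arms built from stations

Fix a lottery, a number $\bar v>0$ and an integer $\ell\ge1$. We describe a class of two-armed instances with common switching cost $s_0$.

Each arm has finitely many *stations*. A station $z$ has a prescribed level $v(z)\in[0,\bar v]$ and a successor station $z^+$ in the same arm. At least one station has level zero. All other states are *transit states*, with level $v^*=(\bar v+1)/(1-\beta)$. Each station has its own *corridor*, a deterministic path through $\ell$ transit states leading to $z^+$. There are two kinds of station.

- From a *safe* station, the arm enters the corridor.
- A *risky* station $z$ has a *fine* $C_z\in[0,2]$ and a safe *drop station* $d_z$ in the same arm. It is the root of a copy of the lottery tree, whose other internal nodes are transit states. The last draw leads to $d_z$ if $A$ occurs, and into the corridor otherwise.

For a transition $x\to y$ in the tree of $z$, let $\pi(x,y)=\beta C_z\varphi(y)$. Here $\varphi=1$ at $d_z$ and $\varphi=0$ at the corridor entrance. For all other transitions, let $\pi=0$. Define the costs by

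$$c(x,y)=\beta v(y)-v(x)+\pi(x,y)-\rho(\pi(x,Y)).$$

By (A3), $-\rho(c(x,Y)-\beta v(Y))=v(x)$. Thus $v$ is the level function of Section 3.1, and

$$\mathcal T_x[Z]=\rho(\pi(x,Y))-\rho(\pi(x,Y)-Z).\tag{8}$$

These costs satisfy $|c|\le v^*+2$. To bring them into $[-1,0]$, replace $c$ by $\nu(c-v^*-2)$ and $s_0$ by $\nu s_0$, where

$$0<\nu\le\frac1{2v^*+4}.\tag{9}$$

This leaves the optimal policies unchanged and multiplies $W$ and $B$ by $\nu$. We work with the unscaled costs until the end of each construction.

For a safe station, put $F_z(\lambda)=\lambda$. For a risky station, put

$$f_z(g)=\eta\min\{g,C_z\}+\zeta(g-C_z)_+,\qquad F_z(\lambda)=\lambda-f_z\big((\lambda-v(d_z))_+\big).$$

Each $F_z$ is continuous and increasing, with slopes in $[1-\eta,1]$. Define the *grade* $\gamma(z)$ by $F_z(\gamma(z))=v(z)$. The grade of a safe station is its level.

**Lemma 3.** *Suppose $\varepsilon:=\beta^\ell\bar v\le s_0/3$. Every optimal policy acts as follows.*

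*(a) It does not switch when the arm played last is in transit and the idle arm is at a station.*

*(b) Let the arm played last be at a safe station $z$, and the idle arm at a safe station $z'$. The policy stays if $v(z')\le v(z)$, and switches if $v(z')>v(z)+s_0+\varepsilon$.*

*(c) Let the arms be at stations $z$ and $z'$. If both are risky, assume $v(d_z)=v(d_{z'})$. If*

$$F_{z'}(v(z))-F_z(v(z'))>3s_0,\tag{10}$$

*the policy plays the arm at $z$, whichever arm was played last.*

*(d) If at least one of $z,z'$ is safe and $(1-\eta)(\gamma(z)-\gamma(z'))>3s_0$, the conclusion of (c) holds.*

**Proof.** Write $G(y\mid z)$ for the value of $G$ when the arm played last is at $y$ and the idle arm is at $z$. Put $H(y\mid z)=\mathcal T_y[\beta G(Y\mid z)]$. Lemma 1 gives $0\le H(y\mid z)\le\beta v(z)$ and

$$G(y\mid z)=\max\big\{H(y\mid z),\ v(z)-v(y)-s_0+H(z\mid y)\big\}.\tag{11}$$

The first term corresponds to staying and the second to switching.

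(a) If $y$ is a transit state and $z$ is a station, the second term is at most $\bar v-(1-\beta)v^*<0$.

(b) By (a), $G$ lies in $[0,\varepsilon]$ at a corridor entrance whenever the idle arm is at a station. Therefore

$$0\le H(z\mid z')\le\varepsilon\quad\text{for safe }z\text{ and any station }z'.\tag{12}$$

For two safe stations, the switching term minus the staying term is thus within $\varepsilon$ of $v(z')-v(z)-s_0$. This proves (b).

(c) Let $z$ be risky and put $g=G(d_z\mid z')$. By (a), $H(z\mid z')$ is obtained by applying $\mathcal T[\beta\,\cdot\,]$ backward through the tree. The terminal value is $g$ on $A$ and a number in $[0,\varepsilon]$ off $A$.

Suppose first that the latter number is zero. Induction using (8) and (A4) shows that the value at a node $y$ is

$$g\varphi(y)\quad\text{if }g\le C_z,\qquad C_z\varphi(y)+(g-C_z)\varphi_-(y)\quad\text{if }g>C_z.$$

At the root this is $f_z(g)$. Since $\mathcal T$ is monotone and commutes with adding constants, for any station $z'$ we have

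$$0\le H(z\mid z')-f_z\big(G(d_z\mid z')\big)\le\varepsilon.\tag{13}$$

Next, $0\le H(z'\mid d_z)\le2\varepsilon$. For safe $z'$ this follows from (12). For risky $z'$, the two drop stations have equal levels. Then (b) and (12) give $G(d_{z'}\mid d_z)\le\varepsilon$, and (13) gives the bound.

Substituting in (11), we find

$$-s_0\le G(d_z\mid z')-\big(v(z')-v(d_z)\big)_+\le2\varepsilon.$$

The function $f_z$ is nondecreasing and 1-Lipschitz, and $3\varepsilon\le s_0$. Hence (13) yields

$$\big|v(z')-H(z\mid z')-F_z(v(z'))\big|\le s_0.$$

By (12) this also holds for safe $z$, and it holds with $z$ and $z'$ exchanged. Under (10), it follows that

$$\Delta:=\big[v(z)-H(z'\mid z)\big]-\big[v(z')-H(z\mid z')\big]>s_0.$$

In (11), the advantage of playing $z$ is $\Delta+s_0$ if its arm was played last, and $\Delta-s_0$ otherwise. Both are positive.

(d) The left side of (10) equals $F_z(\gamma(z))-F_z(\gamma(z'))$ if $z'$ is safe, and $F_{z'}(\gamma(z))-F_{z'}(\gamma(z'))$ if $z$ is safe. In either case it is at least $(1-\eta)(\gamma(z)-\gamma(z'))$. □

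Up to the stated margin, grades decide every comparison that involves a safe station. They need not decide a comparison between two risky stations, and the next construction exploits this.

### 4.3. A ladder of stations

**Proof of Theorem 4.** Take the lottery of Lemma 2 and set

$$m=\lceil64/\eta^2\rceil,\qquad\delta=1/m,\qquad s_0=\delta/8.$$

Then $\delta\le\eta^2/64\le1/256$, $\zeta\le\eta/2$ and $2mp\le130/400<1/3$. Also $(1-\eta)\delta>3s_0$, so Lemma 3(d) applies to every difference in grades of at least $\delta$.

*Step 1: the instance.* Fix $n\ge1$. For $k=0,\dots,n$, arm $i$ has a drop station $d^i_k$ of level $k$. For $r=0,\dots,(n+1)m-1$, put $w_r=\frac12+r\delta$ and create the following four stations. We say that they belong to *block* $\lfloor r/m\rfloor$.

| Station | Arm | Kind | Grade | Successor |
|---|---|---|---|---|
| $a_r$ | 1 | risky, fine $1/4$ | $w_r$ | $a'_r$ |
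| $b_r$ | 2 | risky, fine $2$ | $w_r+4\delta$ | $b'_r$ |
| $a'_r$ | 1 | safe | $w_r+3\delta$ | $a_{r+1}$ |
| $b'_r$ | 2 | safe | $w_r+2\delta$ | $b_{r+1}$ |

For the last value of $r$, read $nm$ in place of $r+1$. A risky station of arm $i$ in block $k$ drops to $d^i_k$. For $k\ge1$, the successors of $d^1_k$ and $d^2_k$ are $a_{(k-1)m}$ and $b_{(k-1)m}$. Each $d^i_0$ is its own successor.

The levels are $v(z)=F_z(\gamma(z))$ and lie in $[0,n+2]$. Take $\bar v=n+2$ and the least $\ell$ allowed by Lemma 3. Start at $(a_{nm},b_{nm})$, with either arm played last. By Lemma 3(a), an arm that leaves a station is played until it reaches another one.

*Step 2: at $(a_r,b_r)$, arm 1 is played despite its lower grade.* Let $k$ be the block and put $w=w_r-k\in[\frac12,\frac32)$. From the definitions,

$$F_{b_r}(k+\lambda)=k+(1-\eta)\lambda\qquad(0\le\lambda\le2),$$

$$F_{a_r}(k+\lambda)=k+(1-\zeta)\lambda-\tfrac14(\eta-\zeta)\qquad(\lambda\ge\tfrac14).$$

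In particular,

$$v(a_r)-k=(1-\zeta)w-\tfrac14(\eta-\zeta)\in[0,2],\qquad v(b_r)-k=(1-\eta)(w+4\delta)\ge\tfrac14.$$

Both formulas can therefore be applied again, and

$$F_{b_r}(v(a_r))-F_{a_r}(v(b_r))=\tfrac14\eta(\eta-\zeta)-4\delta(1-\eta)(1-\zeta)\ge\frac{\eta^2}{8}-4\delta\ge4\delta.$$

Since $4\delta>3s_0$, Lemma 3(c) proves the claim.

*Step 3: without a drop, the system climbs.* Step 2 and three applications of Lemma 3(d) give

$$(a_r,b_r)\to(a'_r,b_r)\to(a'_r,b'_r)\to(a_{r+1},b'_r)\to(a_{r+1},b_{r+1}).$$

The arms alternate, and two lotteries are run. Write $P_k=(a_{km},b_{km})$. From $P_k$, with probability $(1-p)^{2m}\ge2/3$, the system completes the block without a drop and reaches $P_{\min\{k+1,n\}}$.

*Step 4: a drop in block $k\ge1$ leads to $P_{k-1}$.* Suppose that arm $i$ drops to $d^i_k$, whose grade is $k$. The other arm, $j$, is at a station of block $k$.

All stations in blocks $k,\dots,n$, and all drop stations of level above $k$, have grade at least $k+\frac12$. By Lemma 3(d), arm $j$ is played at each of them. It can leave this set of stations only through $d^j_k$. It does so almost surely, because the set is finite and successive drops have positive probability.

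At $d^j_k$, Lemma 3(b) keeps arm $j$ in play. It reaches its first station of block $k-1$, whose grade is at most $k-\frac12+4\delta\le k-\delta$. By Lemma 3(d), arm $i$ is now played, and it reaches its own first station of block $k-1$. The system is at $P_{k-1}$.

*Step 5: counting.* By Steps 3 and 4, the successive values of $k$ form a random walk until $0$ is reached. It moves up with probability at least $2/3$, holding at $n$, and otherwise moves down by one. Each of its steps plays both arms and so contains a switch.

By the gambler's ruin bound, the walk started at $n$ reaches $0$ before its next visit to $n$ with probability at most $\frac13\,2^{-(n-1)}\le2^{-n}$. A union bound over the first $2^{n-1}$ excursions gives

$$\mathbb P(N\ge2^{n-1})\ge\tfrac12.$$

*Step 6: scaling.* We have $2v^*+4\le2(n+5)/(1-\beta)$. Given a small $s$, choose

$$n=\left\lfloor\frac{(1-\beta)s_0}{2s}\right\rfloor-5,\qquad\nu=\frac{s}{s_0}.$$

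Then (9) holds, and the scaled switching cost is $s$. Since $s_0$ depends only on $\rho$ and $\beta$, we have $2^{n-1}\ge e^{c_1/s}$ for a suitable $c_1>0$ and all small $s$. Finally, the lottery and $m$ are fixed and $\ell=O(\ln n)$, so each arm has $O(n\ln n)$ states. □

### 4.4. Sharpness of the linear bound

**Proposition 2.** *The supremum of $\mathbb E[B]/W(x_1,i_0)$, over two-armed instances with $W(x_1,i_0)>0$ and their optimal policies, equals $1$ if $\beta L_1\le1$ and exceeds $1$ otherwise.*

**Proof.** Take a lottery with $T=1$, so that $\eta=\beta\rho(\mathbb 1_A)$. Fix $w\in(0,1)$ and a large integer $n$. Create safe stations $z_n,\dots,z_0$ with $v(z_r)=rw/n$, assigned alternately to the two arms, with $z_n$ in arm 1. Set $z_r^+=z_{r-2}$ for $r\ge2$.

Arm 2 also has a risky station of grade $1$ and fine $2$, with successor $z_{n-1}$ and a drop station of level $0$. The level of the risky station is $1-\eta$. The drop station, $z_1$ and $z_0$ are their own successors. Take $\bar v=1$ and $s_0=w/(n+1)$, and choose $\ell$ so that $\varepsilon<\min\{s_0/3,\ w/n-s_0\}$.

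Start with arm 1 at $z_n$, played last, and arm 2 at its risky station. For large $n$, Lemma 3(d) prescribes a switch. With probability $1-p$, arm 2 then reaches $z_{n-1}$. In that case Lemma 3(b) prescribes a switch on arrival at each of $z_{n-1},\dots,z_0$, making $n+1$ switches in all. Hence

$$\frac{\mathbb E[B]}{W(x_1,i_0)}\ge\frac{(1-p)w}{1-\eta}.$$

Scaling does not change this ratio. Taking $A=\emptyset$ and $w\uparrow1$ shows that the supremum is at least $1$, and Theorem 2 gives equality when $\beta L_1\le1$. If $\beta L_1>1$, then (2) provides an event with $\eta>p$, and the ratio exceeds $1$ for $w$ near $1$. □

## 5. The two regimes for standard risk measures

Fix $\rho$ and $\beta$. Let $\mathcal N(s)$ be the supremum of $\mathbb E[N]$ over two-armed instances with costs in $[-1,0]$ and common switching cost $s$, and over their optimal policies.

**Corollary 1.** *As $s\downarrow0$:*

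*(a) if $\beta L_1\le1$, then $\mathcal N(s)=\Theta(1/s)$;*

*(b) if $\beta L_2>1$ and $L_1<\infty$, then $\ln\mathcal N(s)=\Theta(1/s)$;*

*(c) $\mathcal N(s)=O(1/s)$ holds for every $\beta\in(0,1)$ if and only if $\rho=\mathbb E$.*

**Proof.** The upper bound in (a) is Theorem 2. For the lower bound, use the instance of Proposition 2 with $A=\emptyset$ and $w=1/2$. Its value of $v^*$ does not depend on $n$, so (9) allows the scaling $\nu=2(n+1)s$ with $n$ of order $1/s$.

Part (b) combines Theorems 3 and 4. For (c), the expectation has $L_1=1$. Every other $\rho$ has $L_2>1$, so Theorem 4 applies for $\beta$ near one. □

For average value-at-risk with tail probability $\alpha\in(0,1)$, the densities are those with $0\le\xi\le1/\alpha$. Thus $L_1=1/\alpha$ and $L_2=1/\sqrt\alpha$. Worst-case growth is linear for $\beta\le\alpha$ and exponential for $\beta>\sqrt\alpha$.

For the mean-semideviation $\rho(Z)=\mathbb E[Z]+\kappa\,\mathbb E[(Z-\mathbb E[Z])_+]$ with $\kappa\in[0,1]$, the densities are $1+\kappa(U-\mathbb E[U])$ with $0\le U\le1$. Thus $L_1=1+\kappa$ and $L_2=\sqrt{1+\kappa^2/4}$. The thresholds, rounded to three decimals, are as follows.

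| $\kappa$ | Linear for $\beta$ up to | Exponential for $\beta$ above |
|---|---|---|
| 0.25 | 0.800 | 0.992 |
| 0.50 | 0.667 | 0.970 |
| 0.75 | 0.571 | 0.936 |
| 1.00 | 0.500 | 0.894 |

The parameters used by Malekipirbazari (2025) include both regimes. The value $\beta=0.5$ is in the linear regime for every $\kappa$, while $(\beta,\kappa)=(0.9,1)$ is in the exponential one. This statement concerns the worst case at those parameters, not the small random instances tested there.

## 6. Conclusions

In finite-state bandits with positive switching costs, optimal policies eventually stay with one arm under every risk measure considered here. When $\beta L_1\le1$, the value of the idle arms bounds the expected lifetime bill. When $\beta L_2>1$, two arms can be arranged so that each of exponentially many switches is strictly optimal when it is made.

These results describe exactly optimal policies on instances that depend on $s$. Late switches contribute little to the initial discounted objective, so Theorem 4 does not imply that the RASI policy loses much value. It shows that the two policies can behave very differently in operation.

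We have not determined the growth of $\mathcal N(s)$ for $1/L_1<\beta\le1/L_2$. Proposition 2 shows that the first inequality of Theorem 2 fails there, but it does not exclude a linear bound with a larger constant. The reversal in Section 4.3 is quadratic in $\eta$, which suggests that $\beta L_2=1$ may be the true boundary of the exponential regime. We leave this as a conjecture.
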